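# LINEAR VECTOR OPTIMIZATION IN HILBERT SPACE. GENERIC COINCIDENCE OF THE EFFICIENT SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let the feasible set be a compact convex subset of a Hilbert space with Kolmogorov widths $O(k^{-s})$. If $s>4$, then for every closed convex ordering cone with interior points, most linear objectives (in the sense of Baire category) have the same efficient and weakly efficient points. For the infinite-dimensional Lorentz cone $s>1$ suffices. This exponent is sharp: for every $s<1$ there is a feasible set on which the two notions differ for an open set of objectives.

**0. Introduction.** Todorov [1] calls a problem "nice" if its weakly efficient points are efficient. He proved that in $\mathbf R^N$, with finitely many linear constraints and criteria, the problems which are not nice form a set of the first category. He deduced this from generic well-posedness, using the finiteness of the constraints. We ask what remains true when the variables, constraints and criteria are all infinite in number and only the objective may be perturbed.

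Let $X$ be an infinite-dimensional real Hilbert space and $Z\subset X$ a nonempty compact convex set. Let $Y$ be a Banach space and $C\ne Y$ a closed convex cone in it with nonempty interior. The objectives form the space $\Theta$ of bounded operators $P:X\to Y$, with the operator norm.

**Definition 0.1.** *A point $x\in Z$ is efficient if $y\in Z$ and $Px-Py\in C$ imply $Px=Py$. It is weakly efficient if $Px-Py\notin\operatorname{int}C$ for all $y\in Z$. These points form the sets $E(P)\subset F(P)$. We call $P$ nice if $E(P)=F(P)$, and well-posed if $F$ is continuous at $P$.*

**Definition 0.2.** *The set $Z$ has order $s$ if for every $k$ it lies within distance $O(k^{-s})$ of some $k$-dimensional subspace.*

**Definition 0.3.** *Let $H$ be an infinite-dimensional Hilbert space. The Lorentz cone in $Y=\mathbf R^2\times H$ is $\{(t,h,u):t,h\ge0,\ |u|^2\le2th\}$.*

We prove the following.

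a) For the Lorentz cone and $Z$ of order $s>1$, most objectives are nice (Theorem 2.2).

b) For an arbitrary cone $C$ as above, the same holds if $s>4$ (Theorem 2.3).

c) For the Lorentz cone and each $s\in(0,1)$, there is a set $Z$ of order $s$ with an open set of objectives which are not nice. Most of these are well-posed but have a nonclosed efficient set (Theorem 3.3, Corollary 3.4).

For example, let $X$ be $L^2$ of the $d$-dimensional torus, and consider feasible sets bounded in the Sobolev space $H^r$. For the Lorentz cone, Todorov's conclusion holds if $r>d$ and can fail if $r<d$. We do not decide the case $s=1$, nor the range $1\le s\le4$ for arbitrary cones.

The closest geometric result is the theorem of Ewald, Larman and Rogers [2]: the directions of segments on a convex surface in $\mathbf R^n$ form a null set. Pavlica and Zajíček [3] related it to tangent hyperplanes of differences of convex functions, and we use this point of view. The cap covering of [2] loses a factor at least exponential in $n$, which polynomial widths cannot absorb. Section 1 replaces it by Gaussian estimates without this loss. Reciprocity between caps and their polars has been used for coverings before; see [4].

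Generic well-posedness at a single efficient point, under nonlinear perturbations, is treated in [5]. Sard's theorem fails in infinite dimension [6], and Kolmogorov widths govern its validity for polynomial maps [7].

**1. Two estimates for convex functions.** We write $\gamma$ for the standard Gaussian measure on $\mathbf R^n$, $h_A$ for the support function of $A$, and $\omega_i$ for the volume of the unit $i$-ball. For $\sigma>0$ let $\nu$ be the centred Gaussian density with covariance $\sigma^2I$. The Wills functional of a compact set $A$ is
$$W(A)=\int\sup_{a\in A}\nu(x-a)\,dx .$$

Besides the Prékopa–Leindler inequality, we need these known facts.

**Theorem 1.1.**

(i) [8, 9] *For convex $A$, $W(\sigma A)=\sum_{i=0}^n\mathbf E\operatorname{vol}_i(G_iA)/(i!\,\omega_i)$, where $G_i$ is a standard Gaussian $i\times n$ matrix.*

(ii) [10] *$\operatorname{vol}(A-A)\le4^i\operatorname{vol}A$ for convex $A\subset\mathbf R^i$. Hence $W(A-A)\le W(4A)$ for convex $A$.*

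(iii) [11] *$W(\psi(A))\le W(A)$ for every 1-Lipschitz map $\psi:A\to\mathbf R^n$.*

(iv) (Ball, see [12]) *If $S,S'$ are even and $S(x)+S'(y)\ge\langle x,y\rangle$, then $\int e^{-S}\int e^{-S'}\le(2\pi)^n$.*

(v) [13] *$\operatorname{vol}A\cdot\operatorname{vol}A^\circ\ge c_0^i\omega_i^2$ for symmetric convex bodies $A\subset\mathbf R^i$, with an absolute $c_0>0$.*

(vi) [14] *For symmetric convex $A$ with nonempty interior, $\log\gamma(tA)$ is concave in $\log t$.*

Let $A$ be convex, let $x$ have density $\sup_{a\in A}\nu(x-a)/W(A)$, and let $y$ be $x$ minus its nearest point in $A$. Integration by parts gives $\mathbf Ey=0$ and $\mathbf E\langle x-a,y\rangle=n\sigma^2$ for $a\in A$. Hence
$$\mathbf Ey=0,\qquad\mathbf E|y|^2\le n\sigma^2.\tag{1}$$

Fix $L>1$, $\theta\in(0,1/2)$, and an absolute constant $K\ge16$ with $c_0K\ge8e^6$. In this section $n$ is large and $n^{-L}\le\sigma\le1/n$. The set $U\subset\mathbf R^n$ is compact, convex and symmetric, with $\int h_U\,d\gamma\le L$. The function $\varphi:\mathbf R^n\to\mathbf R$ is convex, with all subgradients in $U$. Constants implied by $\lesssim$ and $O$ never depend on $n$. Put
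$$Q_k(\xi)=\partial_{k\sigma^2}\varphi(\xi)=\{u:\varphi(\xi)+\varphi^*(u)-\langle u,\xi\rangle\le k\sigma^2\}\subset U,\qquad M_k(\xi)=W(KQ_{2k}(\xi)).$$
For a density $\rho$ put $\rho_\lambda(x)=\max_{z\in\lambda U}\rho(x+z)$.

**Proposition 1.2.** *If $\rho$ is a Gaussian density with any mean and with covariance at least $K^2n\sigma^2I$, then*
$$\int\rho_1M_k^2\,d\xi\le e^{4k+1}\int\rho_{1+K^2}.$$

P r o o f. Put $\tau=K^2\sigma^2$, $f=|\cdot|^2/2+K^2\varphi$ and $\Gamma(q,\xi)=f(\xi)+f^*(q)-\langle q,\xi\rangle\ge0$. For fixed $q$ define the even functions
$$S(m)=f^*(q+m)+f^*(q-m)-2f^*(q),\qquad S'(z)=\inf_\xi\,[\Gamma(q,\xi+z)+\Gamma(q,\xi-z)].$$
From $\Gamma(q+m,\xi+z)+\Gamma(q-m,\xi-z)\ge0$ we get $S(m)+S'(z)\ge2\langle m,z\rangle$. The Prékopa–Leindler inequality, applied to $e^{-2\Gamma(q,\cdot)/\tau}$ and its reflection, gives $\int e^{-2\Gamma(q,\cdot)/\tau}\le\int e^{-S'/\tau}$. Since $\Gamma(q+m,\xi)+\Gamma(q-m,\xi)=S(m)+2\Gamma(q,\xi)$, (iv) yields
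$$\iint e^{-[\Gamma(q+m,\xi)+\Gamma(q-m,\xi)]/\tau}\,dm\,d\xi\le(\pi\tau)^n.\tag{2}$$

Now fix $\xi$. For $u\in Q_{2k}(\xi)$ we have $f^*(\xi+y+K^2u)\le|\xi+y|^2/2+K^2\varphi^*(u)$. Therefore
$$e^{-\Gamma(q,\xi)/\tau}\ge e^{-2k}\exp\big(-\operatorname{dist}(q,\xi+K^2Q_{2k}(\xi))^2/2\tau\big).$$
The last exponential has integral $(2\pi\tau)^{n/2}M_k(\xi)$. Normalize it and draw independent points $q_1,q_2$ from it. By (1), their midpoint lies in $\xi+K^2U+y$, where $\mathbf Ey=0$ and $\mathbf E|y|^2\le n\tau$. Choose $x\in\xi+U$ with $\rho(x)=\rho_1(\xi)$. Jensen's inequality gives
$$\mathbf E\rho_{1+K^2}\Big(\frac{q_1+q_2}2\Big)\ge\exp\mathbf E\log\rho(x+y)\ge e^{-1}\rho_1(\xi).$$
Substituting $q_{1,2}=q\pm m$, we obtain
$$e^{-4k-1}(\pi\tau)^n\rho_1(\xi)M_k(\xi)^2\le\iint\rho_{1+K^2}(q)\,e^{-[\Gamma(q+m,\xi)+\Gamma(q-m,\xi)]/\tau}\,dq\,dm .$$
Integrate in $\xi$ and use (2). □

**Proposition 1.3.** *For every $\xi$ there are an integer $k\in[4,n]$ and a compact symmetric set $\Omega$, on which $|y|^2\lesssim n\log n$, such that for $y\in\Omega$ and $\xi'=\xi+\sigma y$*
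$$\varphi(\xi')-\varphi(\xi)-\langle u,\sigma y\rangle\le k\sigma^2/2\quad\text{for all }u\in Q_2(\xi),\tag{3}$$
$$\gamma(\Omega)\,M_k(\xi')\gtrsim\sigma^{1+\theta}e^{5k}.\tag{4}$$

P r o o f. We first let $k$ be real. Put $D_k=(Q_k(\xi)-Q_k(\xi))/\sigma$ and $\chi_k(t)=\gamma\{h_{D_k}\le t\}$. Convexity gives $D_k\subset D_{k'}\subset(k'/k)D_k$ for $k\le k'$, so $\chi_k(t)$ is jointly continuous. By (vi), $\log\chi_k$ is concave in $\log t$. Its supergradients lie in $[0,n]$, because $\chi_k(\lambda t)\le\lambda^n\chi_k(t)$ for $\lambda\ge1$.

Consider the supergradients at $t=k/2$. The set of $k\in[4,n]$ for which one of them is $\ge k$ is closed. So is the set for which one is $\le k$, and this set contains $n$. Either it also contains $4$, or the two sets meet. In both cases we find $k$ with a supergradient $j\in[k-4,k]$. Dropping the index $k$, we have
$$\chi(x)\le\chi(t)(x/t)^j\quad(x>0),\qquad t=k/2.$$

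By Markov's inequality there is $R\lesssim1/\sigma$ with $R\ge n$ and $\chi(R)\ge1/2$. Let $i=\max(0,\lfloor j-\theta\rfloor)$, so that $k-6\le i\le k$. If $i\ge1$, then
$$\int h_D^{-i}d\gamma\le i\int_0^Rx^{-i-1}\chi(x)\,dx+2\chi(R)R^{-i}\le(k/\theta+2)\,\chi(t)\,t^{-i}R^{1+\theta}.$$
The resulting bound also holds for $i=0$.

By Fubini's theorem, $\mathbf E\operatorname{vol}(G_iD)^\circ=\omega_i\int h_D^{-i}d\gamma$. Thus (i), (v) and Jensen's inequality give $W(\lambda\sigma D)\ge(c_0\lambda)^i/(i!\int h_D^{-i}d\gamma)$. Take $\lambda=K/4$, and use (ii) and $i!\le k^i$:
$$\chi(t)\,W(KQ_k(\xi))\ge\frac{(c_0K/8)^i}{(k/\theta+2)R^{1+\theta}}\gtrsim\sigma^{1+\theta}e^{5k}.\tag{5}$$

The set $\{h_D\le t\}$ contains a centred ball of radius $\gtrsim\sigma$, so $\chi(t)\ge e^{-O(n\log n)}$. Its intersection $\Omega$ with a suitable centred ball of radius $O(\sqrt{n\log n})$ therefore has $\gamma(\Omega)\ge\chi(t)/2$.

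Let $y\in\Omega$ and $u\in Q_2(\xi)$, and put $d(w)=(\varphi(\xi)+\varphi^*(w)-\langle w,\xi\rangle)/\sigma^2$. The left side of (3) equals $\sup_w[\langle w-u,\sigma y\rangle-\sigma^2d(w)]$. If $d(w)\le k$, the bracket is at most $k\sigma^2/2$. If $k<d(w)<\infty$, then $u+(k-2)(w-u)/d(w)\in Q_k(\xi)$, and the bracket is nonpositive since $k/2\le k-2$. This proves (3).

From (3) and $h_D(y)\le k/2$ we get $Q_k(\xi)\subset Q_{2k}(\xi')$. So (5) implies (4). Rounding $k$ upwards changes only the constant. □

We apply this to $\varphi=\varphi_0+\varphi_1$, where
$$\varphi_i(\xi)=\max\{\langle\xi,u\rangle-h:(h,u)\in A_i\}$$
and $A_0,A_1\subset\mathbf R\times\mathbf R^n$ are compact and convex. We require $u_0\pm u_1\in U$ for all $(h_i,u_i)\in A_i$. Call $\varphi_i(\xi)-\langle\xi,u_i\rangle+h_i\ge0$ the *defect* of $(h_i,u_i)$ at $\xi$.

If both defects at $\xi$ are at most $\sigma^2$, then by (3) both defects at $\xi'$ are at most $k\sigma^2$. In particular
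$$u_0-u_1\in V_k(\xi'):=\partial_{k\sigma^2}\varphi_0(\xi')-\partial_{k\sigma^2}\varphi_1(\xi').$$
This set lies in a translate of $Q_{2k}(\xi')-Q_{2k}(\xi')$. Since $K\ge16$, (i) and (ii) give
$$W(V_k(\xi'))\le W(4V_k(\xi'))\le M_k(\xi').\tag{6}$$

**2. Properties of the efficient sets.** The mapping $F$ has a closed graph. If $x\in F(P)$, $y\in Z$ and $Px-Py\in C$, then the segment $[x,y]$ lies in $F(P)$. Both facts follow directly from the definition.

For a set of order $s$ we can choose orthogonal subspaces $H_m$ of dimension $2^m$, $m\ge0$, such that the set lies within $O(2^{-ms})$ of $H_0\oplus\dots\oplus H_m$ for each $m$. We identify a long initial sum with $\mathbf R^n$. A *box with radii $r_m$* is a set $\{z\in\mathbf R^n:|z_m|\le r_m\}$, where $z_m$ is the component in $H_m$.

**Lemma 2.1.** *Let $U$ be a box with radii $r_m$, and let $\rho$ be Gaussian with independent coordinates, of standard deviation $b_m$ in $H_m$. If $\sum_{m\ge0}2^{m/2}r_m/b_m<\infty$, then $\int\rho_\lambda\lesssim1$ for every fixed $\lambda$.*

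P r o o f. We may centre $\rho$. Then $\rho_\lambda(x)\le\rho(x)\exp\sum_m\lambda r_m|x_m|/b_m^2$. With $t_m=\lambda r_m/b_m$, Gaussian concentration bounds the integral by $\exp\sum_m(2^{m/2}t_m+t_m^2/2)$. □

**Theorem 2.2.** *Let $C$ be the Lorentz cone and let $Z$ have order $s>1$. Then the objectives which are not nice form a set of the first category in $\Theta$.*

P r o o f. For rationals $\alpha<\beta$ let $\mathcal N$ be the set of $P$ for which there are $x\in F(P)$ and $y\in Z$ with
$$Px-Py\in C,\qquad t(Py)=\alpha,\qquad t(Px)=\beta.$$
It is closed. Every objective which is not nice lies in such a set, or in its analogue with $h$ in place of $t$. By symmetry it suffices to refute $P\in\operatorname{int}\mathcal N$.

Let $A_0,A_1\subset\mathbf R\times H$ be the sections of $P(Z)$ at $t=\alpha$ and $t=\beta$, divided by $\beta-\alpha$. Compose $P$ with the shear $(t,h,u)\mapsto(t,h+at,u+tc)$. For all small $(c,a)\in H\times\mathbf R$ the result lies in $\mathcal N$. This gives $(h_i,u_i)\in A_i$ with
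$$(1,\ h_1-h_0+a,\ \xi)\in C,\qquad\xi=u_1-u_0+c.$$

By separation, some nonzero functional which is nonnegative on $C$ attains its minimum over the image of $Z$ at the image of $x$. It must vanish on the displayed vector. Hence it is a positive multiple of $h-\langle\xi,u\rangle+t|\xi|^2/2$, and it is also minimal at the image of $y$. Thus $(h_i,u_i)$ maximizes $\langle\xi,u\rangle-h$ on $A_i$, and
$$c=\xi+u_0-u_1,\qquad a=|\xi|^2/2+h_0-h_1.\tag{7}$$

Choose the spaces $H_m$ for the $u$-components of $A_0\cup A_1$, and take $c\in\mathbf R^n$. By (7), the component of $\xi$ orthogonal to $\mathbf R^n$ is $O(n^{-s})$. Project $\xi$ and all $u$-components to $\mathbf R^n$, keeping the notation. Let $\sigma$ be a large constant times $n^{-s}$. Then both defects at $\xi$ are at most $\sigma^2$. The first equation in (7) still holds, and the second holds up to $O(\sigma^2)$.

Take for $U$ a box whose radii are a large constant times $2^{-ms}$. Let $\rho$ be centred with $b_m=\varepsilon2^{-ms/2}$. Since $\sum2^mb_m^2=O(\varepsilon^2)$, we can fix $\varepsilon$ so that the small pairs $(c,a)$ have $\rho(c)\,dc\,da$-measure $\gtrsim1$. Choose $\theta$ with $s(1-\theta)>1$. For large $n$, Section 1 and Lemma 2.1 apply.

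For a small pair, take $k$ and $\Omega$ from Proposition 1.3 and let $\xi'=\xi+\sigma y$, $y\in\Omega$. The bounds on the defects at $\xi'$, together with (7), give
$$|a-B(c,\xi')|\le\Delta,\qquad B(c,\xi')=\langle\xi',c\rangle-|\xi'|^2/2-\varphi_0(\xi')+\varphi_1(\xi'),$$
where $\Delta$ is a constant times $\sigma^2n\log n$.

On $\Omega$, the difference $\log\rho(c+\sigma y)-\log\rho(c)$ is linear in $y$ up to $O(n^{1-s}\log n)$. By symmetry, on at least half of $\Omega$ we have $\rho(c)\le2\rho(c+\sigma y)\le2\rho_1(\xi')$. Also $c-\xi'-(u_0-u_1)=-\sigma y$. So (4) gives
$$\sigma^{1+\theta}\rho(c)\lesssim\sum_{k=4}^ne^{-5k}\int\rho_1(\xi')M_k(\xi')\sup_{v\in V_k(\xi')}\nu(c-\xi'-v)\,\mathbf 1_{|a-B(c,\xi')|\le\Delta}\,d\xi'.$$
Integrate over the small pairs. By (6), Proposition 1.2 and Lemma 2.1,
$$\sigma^{1+\theta}\lesssim\Delta\sum_ke^{-5k}\int\rho_1M_k^2\lesssim\sigma^2n\log n.$$
This is false for large $n$. □

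For a general cone we perturb its supporting functionals as well.

**Theorem 2.3.** *Let $C\neq Y$ be any closed convex cone with nonempty interior, and let $Z$ have order $s>4$. For all $P$ outside a set of the first category, $x\in F(P)$, $y\in Z$ and $Px-Py\in C$ imply $y=x$. In particular, these $P$ are nice.*

P r o o f. Let $f$ run through a countable symmetric family of functionals separating the points of $Z$, and let $\alpha<\beta$ be rational. Let $\mathcal N$ be the closed set of $P$ for which there are $x,y$ as in the statement with $f(x)=\alpha$ and $f(y)=\beta$. Again it suffices to refute $P\in\operatorname{int}\mathcal N$.

Fix $e\in\operatorname{int}C$ and put $g(v)=\inf\{t:te-Pv\in C\}$. This function is sublinear and Lipschitz. For small $c,w\in X$ and $a\in\mathbf R$, the operator
$$v\mapsto P(v+f(v)c)+(\langle w,v\rangle+af(v))e$$
lies in $\mathcal N$. For the corresponding $x,y$, the function $g(v+f(v)c)+\langle w,v\rangle+af(v)$ is nonnegative on $Z-x$ and vanishes at $y-x$. Hence there is $\eta\in\partial g(0)$ such that both properties persist when $g$ is replaced by $\langle\eta,\cdot\rangle$.

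Let $A_0,A_1$ be the sections of $Z$ at $f=\alpha$ and $f=\beta$, multiplied by $-1/(\beta-\alpha)$. Give their points the height $h=0$. Let $u_0,u_1$ be the images of $x,y$, and put $v=u_0-u_1$ and $\xi=\eta+w$. Then $u_i$ maximizes $\langle\xi,\cdot\rangle$ on $A_i$, and
$$\eta\in\partial g(c+v),\qquad a=-g(c+v)-\langle w,v\rangle.\tag{8}$$

Choose the spaces $H_m$ for $Z$ and take $c,w\in\mathbf R^n$. Project all vectors to $\mathbf R^n$ and restrict $g$ to it. Let $\sigma^2$ be a large constant times $n^{-s}$. Then the defects at $\xi$ are at most $\sigma^2$, we have $\eta\in\partial_{\sigma^2}g(c+v)$, and the equation in (8) holds up to $O(\sigma^2)$.

Choose $\theta<\min(1/2,(s-4)/6)$. Change coordinates in $H_m$, multiplying the points $c,u_i,v$ by $2^{m(1/2+\theta)}$ and dividing the functionals $w,\eta,\xi$ by the same number. Pairings are preserved. All Euclidean notions below refer to the new coordinates.

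Let $U\subset U'$ be boxes whose radii are a large constant times $2^{-m(3/2+3\theta)}$ and $2^{-m(1/2+\theta)}$, respectively. Then $A_0\pm A_1\subset U$ and $\eta\in U'$. For large $n$, $U$ also contains all vectors of length $O(\sigma\sqrt{n\log n})$.

Give $c$ the centred Gaussian density $\rho'$ with $b_m=\varepsilon$. Give $w$ the centred Gaussian density $\rho$ with $b_m=\varepsilon2^{-m(1+2\theta)}$. In the original norm both have second moment $O(\varepsilon^2)$. So for a suitable fixed $\varepsilon$ the small triples $(c,w,a)$ have measure $\gtrsim1$. Proposition 1.2 and Lemma 2.1 apply to $U$ and every translate of $\rho$. By Lemma 2.1, the function $\rho^+(q)=\max_{z\in3U'}\rho'(q+z)$ has integral $\lesssim1$.

Put $r=2\sigma\sqrt n$. Choose a maximal $r$-separated set $\{v_j\}$ in $V_k(\xi')$, measurably in $\xi'$. Let $V^j$ be the part of $V_k(\xi')$ within distance $r$ of $v_j$. The sets $V^j+3v_j$ lie in $4V_k(\xi')$ and have disjoint open $r$-neighbourhoods. By (1), each neighbourhood carries at least $3/4$ of the corresponding Wills integral. Hence, by (6),
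$$\sum_jW(V^j)\le2M_k(\xi').\tag{9}$$

For a small triple take $k$, $\Omega$ and $\xi'=\xi+\sigma y$ as in Proposition 1.3, and take $j$ with $v\in V^j$. We record three estimates.

First, for $v'\in V^j$,
$$g(c+v')+\langle w,v'\rangle-g(c+v)-\langle w,v\rangle\ge\langle\xi'-\sigma y,v'-v\rangle-\sigma^2.$$
The $\varphi_i$ are now support functions, so $\langle\xi',\cdot\rangle$ varies by at most $2k\sigma^2$ on $V_k(\xi')$. Consequently $|a-B_j|\le\Delta$, where $\Delta$ is a constant times $\sigma^2n\log n$ and
$$B_j=-\min_{v'\in V^j}[g(c+v')+\langle w,v'\rangle].$$

Second, let $J=(I+\partial g)^{-1}$. Both $J$ and $I-J$ are 1-Lipschitz. For $d=J(c+v+\eta+\sigma y)-c-v$, the subgradient inequalities give $\langle d,\sigma y-d\rangle\ge-\sigma^2$. Thus $|d|^2\le\sigma^2|y|^2+2\sigma^2$. With $q_j=c+v_j+\xi'-w$, this implies
$$\Lambda_j:=\sup_{v'\in V^j}\nu\big(c+v'-J(q_j+v'-v_j)\big)\ge e^{-1}\nu(\sigma y).$$

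Third, the same bound shows that $(I-J)q_j$ is within $O(\sigma\sqrt{n\log n})$ of $\eta$. So $\xi'-(I-J)q_j-w\in U$. Also $q_j-c=v_j+\eta+\sigma y\in3U'$.

Together with (4), these estimates give
$$\sigma^{1+\theta}\rho'(c)\rho(w)\lesssim\sum_ke^{-5k}\int M_k(\xi')\sum_j\rho^+(q_j)\,\rho_1(\xi'-(I-J)q_j)\,\Lambda_j\,\mathbf 1_{|a-B_j|\le\Delta}\,d\xi'.$$
Integrate over the small triples, first in $a$. In the $j$-th term replace the variable $w$ by $q=q_j$. For fixed $q$ and $\xi'$, Theorem 1.1(iii) gives $\int\Lambda_j\,dc\le W(V^j)$. By (9) and Proposition 1.2,
$$\sigma^{1+\theta}\lesssim\Delta\sum_ke^{-5k}\int\rho^+(q)\int\rho_1(\xi'-(I-J)q)\,M_k(\xi')^2\,d\xi'\,dq\lesssim\sigma^2n\log n .$$
This is false for large $n$. □

**3. Well-posed problems which are not nice.** Fix $s\in(0,1)$ and an integer $r>14/(1-s)$. Put $\varepsilon=1/(100\sqrt r)$, $\beta=10^{-3}$ and
$$N_m=2^m,\qquad\kappa_m=N_m^{-s},\qquad\delta_m=2^{-m(m-1)/2},\qquad H_m=\mathbf R^{N_m}.$$
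We consider only $m\ge m_0$, where $m_0$ is large in terms of $s$. We often omit the index $m$ and write a prime for $m+1$. Note that $\kappa N\to\infty$, $\delta'=\delta/N$ and $N'\delta'^2/\kappa'=o(\delta^2)$.

Let $G$ be a $C^2$ function on $H_m$. The *value* of a point $y$ is $G(y)-|y|^2/2\kappa$. The point is *$\lambda$-stable* if
$$|y-\kappa\nabla G(y)|_\infty\le\tfrac\delta2(1-\lambda\kappa).$$
It is *good* if it is $\frac18$-stable and its value has modulus at most $\beta\delta^2/2$. If $0\le G''\le2I$, strong concavity of the value gives:

$(*)$ A stable point is within $\sqrt N\delta$ of the maximizer of the value, and its value is within $N\delta^2/\kappa$ of the maximum.

**Lemma 3.1.** *Let $\|G''-I\|\le\varepsilon$, and let $p$ be uniform in $[0,\delta]^N$. With probability at least $1/2$, the lattice $p+\delta\mathbf Z^N$ contains $N^{10}$ points which are $\frac14$-stable and whose values lie in one interval of length $\beta\delta^2/8$.*

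P r o o f. The map $\Psi(y)=y-\kappa\nabla G(y)$ is a diffeomorphism with Jacobian at least $(1-(1+\varepsilon)\kappa)^N$. Let $y$ maximize the value on the lattice. Comparison with its neighbours gives $|\Psi(y)|_\infty\le\frac\delta2(1-(1-\varepsilon)\kappa)$.

Call a coordinate of a point of this cube *large* if its modulus is at least $\frac\delta2(1-\frac32\kappa)$. Integrate $2^{-l}$ over the cube, where $l$ is the number of large coordinates. This shows that $\Psi(y)$ has fewer than $\kappa N/10$ large coordinates with probability at most
$$2^{\kappa N/10}\left(\frac{1-\frac32\kappa+\frac12(\frac12+\varepsilon)\kappa}{1-(1+\varepsilon)\kappa}\right)^N\le e^{-\kappa N/10}\le\frac12 .$$

Otherwise choose any $r$ large coordinates. Let $z_i=\operatorname{sign}\Psi_i(y)$ on them and $z_i=0$ elsewhere. Then $\Psi(y-\delta z)$ is within $\kappa\delta/100$ of $\Psi(y)-(1-\kappa)\delta z$. The coordinates of the latter vector have modulus at most $\frac\delta2(1-\kappa/2)$, so $y-\delta z$ is $\frac14$-stable.

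There are at least $N^{13}$ such points. By $(*)$, their values are covered by $N^3$ intervals of length $\beta\delta^2/8$. □

Call a $C^2$ function $G$ on $H_m\oplus H_{m+1}$ *admissible* if $\|G''-I\|\le\varepsilon$, $G''$ is 1-Lipschitz and $|\nabla G(0)|\le1/4$. Put $\widehat G(y)=\max_z[G(y,z)-|z|^2/2\kappa']$. Then $0\le\widehat G''\le2I$.

**Lemma 3.2.** *Let $\Lambda\subset\{y\in H_m:|y|\le\kappa\}$ be finite. There are labels $p(y)\in H_{m+1}$ and $b(y)\in[-\beta\delta^2,\beta\delta^2]$, $y\in\Lambda$, with the following property. Suppose $G$ is admissible and $\Lambda$ contains $N^{10}$ good points for $\widehat G$. Then there is $y\in\Lambda$ which is $\frac1{16}$-stable for $\widehat G$ and for which*
$$\Lambda(y)=\{z\in p(y)+\delta'\mathbf Z^{N'}:|z|\le\kappa'\}$$
*contains $N'^{10}$ good points for $G(y,\cdot)-|y|^2/2\kappa+b(y)$.*

P r o o f. Choose all labels independently and uniformly, with $p(y)\in[0,\delta']^{N'}$. First fix $G$ and a good point $y$. With probability at least $1/2$, Lemma 3.1 supplies $N'^{10}$ points which are $\frac14$-stable for $G(y,\cdot)-|y|^2/2\kappa$. Stability and admissibility give $|z|\le\kappa'$ for them.

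By $(*)$, their values are within $o(\delta^2)$ of the value of $y$. Hence for $b(y)$ in a subinterval of length $\beta\delta'^2/4$, all the shifted values have modulus at most $\beta\delta'^2/4$. Call this a success at $y$. It has probability at least $1/(16N^2)$. So the probability of no success at any good point is at most $e^{-N^8/16}$.

To treat all $G$ at once, let $x_G$ maximize $G(y,z)-|y|^2/2\kappa-|z|^2/2\kappa'$. For functions satisfying the hypothesis, the $O(N^2)$ entries of $x_G$, $G(x_G)$, $\nabla G(x_G)$ and $G''(x_G)$ are bounded. Rounding them to multiples of $\delta^3$ divides these functions into $e^{O(N^2m^2)}$ classes. Choose one representative of each class. By the union bound, some labelling gives a success for every representative.

All the points $(y,z)$ involved, including those which realize $\widehat G(y)$, lie within $N\delta$ of $x_G$. On the ball of radius $2N\delta$ about $x_G$, two functions of one class differ by $O(N^3\delta^3)=o(\delta'^2)$, by Taylor's formula. Their gradients differ by $O(N^2\delta^2)=o(\delta')$.

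The maximizer defining $\widehat G(y)$ solves the contraction equation $z=\kappa'\nabla_zG(y,z)$. So the two gradients $\nabla\widehat G(y)$ also differ by $o(\delta')$. A success for the representative therefore gives the conclusion for its whole class. □

**Theorem 3.3.** *Let $0<s<1$, let $X=Y=\mathbf R^2\times\ell_2$, and let $C$ be the Lorentz cone. There is a compact convex set $Z\subset X$ of order $s$ such that no objective in some neighbourhood of the identity is nice.*

P r o o f. Write $\ell_2=\bigoplus_{m\ge m_0}H_m$. Lemma 3.1 gives a constant $b_0$ and a shifted lattice in $H_{m_0}$ with the following property. It contains $N_{m_0}^{10}$ points which are $\frac14$-stable for $|y|^2/2+b_0$ and have values of modulus at most $\beta\delta_{m_0}^2/4$.

The points of this lattice with norm at most $\kappa_{m_0}$ form the first level of a tree. Label them by Lemma 3.2, and let $\Lambda(y)$ be the set of children of $y$. Continue in the same way with each set of siblings. For a branch $u=(u_m)$ with labels $b_m(u)$ put
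$$h(u)=\sum_m\frac{|u_m|^2}{2\kappa_m}-b_0-\sum_mb_m(u).$$
Let $Z$ be the closed convex hull of $0$ and all the points $(1,h(u),u)$. Since $h$ is bounded and $|u_m|\le2^{-ms}$, the set $Z$ is compact and has order $s$.

*Claim.* Suppose that $g-|\cdot|^2/2$ and its first three derivatives are uniformly small enough on $\ell_2$. Then there is a branch $u$ such that $g(u)=h(u)$ and $u$ minimizes $h-\langle\nabla g(u),\cdot\rangle$ over all branches.

To prove the claim, put
$$g_m(u_{m_0},\dots,u_m)=\max_z\Big[g(u_{m_0},\dots,u_m,z)-\sum_{j>m}|z_j|^2/2\kappa_j\Big].$$
The maximizer solves the contraction equations $z_j=\kappa_j\nabla_jg$. By implicit differentiation, $g_m-|\cdot|^2/2$ is small together with its first three derivatives, uniformly in $m$.

The first level therefore contains $N_{m_0}^{10}$ good points for $g_{m_0}+b_0$. Moreover, $g_{m+1}$ with the blocks before $m$ fixed is admissible, also after adding a constant. Applying Lemma 3.2 repeatedly, we obtain a branch $u$ with two properties. Each $u_m$ is $\frac1{16}$-stable for $g_m(u_{m_0},\dots,u_{m-1},\cdot)$. Each $u_m$ has good children for
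$$g_{m+1}(u_{m_0},\dots,u_m,\cdot)+b_0+\sum_{j=m_0}^m\big(b_j(u)-|u_j|^2/2\kappa_j\big).$$
Letting $m\to\infty$ in the second property and using $(*)$ gives $g(u)=h(u)$.

Let $x^m$ be $(u_{m_0},\dots,u_m)$ followed by its maximizing tail. By $(*)$, $|x^m-x^{m-1}|\le2\sqrt{N_m}\,\delta_m$. Hence $|u-x^m|=o(\delta_m)$. For $\xi=\nabla g(u)$ the first property now gives
$$|u_m-\kappa_m\xi_m|_\infty\le\tfrac{\delta_m}2(1-\kappa_m/32).$$

Let another branch $\tilde u$ first differ from $u$ at level $m$. The excess of $h-\langle\xi,\cdot\rangle$ at $\tilde u$ over its value at $u$ is
$$\sum_{j\ge m}\frac{|\tilde u_j-\kappa_j\xi_j|^2-|u_j-\kappa_j\xi_j|^2}{2\kappa_j}-\sum_{j\ge m}\big(b_j(\tilde u)-b_j(u)\big).$$
Since $\tilde u_m-u_m$ is a nonzero vector of $\delta_m\mathbf Z^{N_m}$, the first term of the first sum is at least $\delta_m^2/64$. Its other terms total at least $-\sum_{j>m}N_j\delta_j^2/8\kappa_j=-o(\delta_m^2)$. The second sum is at most $3\beta\delta_m^2$. The excess is therefore positive, and the claim follows.

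Finally, let $\mathcal Q(t,h,u)=2th-|u|^2$ and let $P$ be close to the identity. For $|u|<2$, the equation $\mathcal Q(P(1,h,u))=0$ has a solution $h=g(u)$ which is close to $|u|^2/2$ with three derivatives. Use a cutoff outside the unit ball to extend $g$, and apply the claim.

For the resulting point $x=(1,h(u),u)\in Z$ we have $Px\in\partial C\setminus\{0\}$. Since $0\in Z$, the point $x$ is not efficient.

The functional $\eta=\mathcal Q'(Px)$ is nonzero, is nonnegative on $C$, and vanishes at $Px$. On $\{t=1\}$, the functional $\eta\circ P$ is a positive multiple of $h-\langle\xi,u\rangle$ plus a constant. By the claim it is nonnegative at every generator of $Z$, hence on $Z$. So $x$ is weakly efficient. □

**Corollary 3.4.** *Most objectives in the neighbourhood of Theorem 3.3 are well-posed and have a nonclosed efficient set.*

P r o o f. The mapping $F$ is upper semi-continuous, with nonempty compact values in the compact set $Z$. By Fort's theorem [15], such a mapping is continuous outside a set of the first category.

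Let $P$ be a point of continuity in the neighbourhood. Fix $e\in\operatorname{int}C$ and put $P_\lambda v=Pv+\lambda(t(Pv)+h(Pv))e$ for $\lambda>0$. If $Pv\in C\setminus\{0\}$, then $P_\lambda v\in\operatorname{int}C$. Hence $F(P_\lambda)\subset E(P)$. Letting $\lambda\to0$ and using lower semi-continuity, we get $F(P)=\overline{E(P)}$. But $F(P)\ne E(P)$ by Theorem 3.3. □
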